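# Unconditional Convergence of the Trapezoidal Proximal Gradient Method for Differentiable Coercive Convex Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration in which a gradient step for a convex function is followed by a proximal step for the same function. We prove that, on every finite-dimensional Hadamard manifold, it converges to a minimizer for every constant step size, provided that the function is differentiable and its set of minimizers is nonempty and bounded. No Lipschitz or Hölder condition on the gradient is needed. On symmetric Hadamard manifolds, differentiability can be replaced by lower semicontinuity. The orbits may have infinite length, so the proof estimates the area they sweep instead. As applications, we treat the geodesic implicit midpoint rule and iterated proximal reflections. Finally, a real-analytic example shows that boundedness of the set of minimizers cannot be omitted.

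## 1. Introduction

The proximal point method of Martinet [1] and Rockafellar [2] minimizes a convex function without any restriction on the constant step size. Ferreira and Oliveira [3] showed that it keeps this property on a Hadamard manifold $M$; see also [4]. The method iterates the mapping
$$\operatorname{Prox}_{\lambda h}(u)=\arg\min_{x\in M}\Big\{h(x)+\frac1{2\lambda}d^2(x,u)\Big\}.$$

When applying their subgradient extragradient method to convex minimization, Oyewole and Reich [5, Section 4.2] propose a different mapping,
$$x\longmapsto \operatorname{Prox}_{\lambda h}\big(\exp_x(-\lambda\nabla h(x))\big).\tag{1}$$
Their convergence theorem concerns the original proximal step and does not cover this substitution. Moreover, for minimization problems their adaptive rule never reduces the step size. Since both halves of (1) use the same function, (1) is the geodesic trapezoidal rule for the gradient flow of $h$. This suggests the following question. *On a curved manifold, does the iteration of (1) converge however large the step size is?* We consider (1) by itself, without the inertial, half-space and viscosity steps of [5].

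In Hilbert space, (1) is conjugate to the reflection $2\operatorname{Prox}_{\lambda h}-\mathrm{Id}$, which is nonexpansive [6]. Fernández-León and Nicolae [7] proved that reflections in convex sets remain nonexpansive in constant curvature. Bergmann et al. [8] proved nonexpansiveness for certain distance-like functions, but showed that it fails in general on symmetric Hadamard manifolds. Arnold et al. [9] established unconditional stability of the implicit Euler method on Hadamard manifolds and examined the implicit midpoint rule, which is conjugate to (1), numerically. The analysis of the Riemannian proximal gradient method in [10] uses a Lipschitz gradient and restricted step sizes. The relaxed proximal method of [11] concerns strongly quasiconvex problems.

Another standard route to convergence is finite length, which holds for steepest descent curves [12] and for bounded self-contracted curves on manifolds [13]. We shall see that the orbits of (1) can have infinite length even in the plane. Our results are as follows:

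(i) If $h$ is differentiable and has a minimizer, then every orbit of (1) either converges to a minimizer or tends to infinity. If the set of minimizers is also bounded, that is, if $h$ is coercive, then every orbit converges;

(ii) The same holds for all bounded nondecreasing step sizes, and hence for those produced by the rule in [5];

(iii) On symmetric Hadamard manifolds, a subgradient form of (1) has these properties for lower semicontinuous convex functions;

(iv) If the set of minimizers is unbounded, escape to infinity can occur, even for a real-analytic function on a homogeneous manifold of negative curvature.

It is easy to see that all cluster points are minimizers. The difficulty is to show that there is only one. We write the errors caused by curvature as line integrals along the orbit and bound them by an area estimate for curves (Proposition 1). Two ingredients are adapted from earlier work: the cone argument for self-contracted curves [12,14] in Lemma 3, and the comparison of Riemann sums, in the spirit of Young [15], at the end of Lemma 4.

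Section 2 contains the background and the area estimate, and Section 3 the convergence theorem. Applications follow in Section 4, examples in Section 5, and closing remarks in Section 6.

## 2. Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of dimension $m\ge1$. It is *symmetric* if $x\mapsto\exp_p(-\exp_p^{-1}x)$ is an isometry for every $p\in M$. Convexity means convexity along geodesics. For a proper, lower semicontinuous and convex function $h$, the subdifferential
$$\partial h(x)=\{v\in T_xM:\ h(y)\ge h(x)+\langle v,\exp_x^{-1}y\rangle\ \ \forall y\in M\}$$
has a closed graph.

**Lemma 1** ([3,4]). *We have $x'=\operatorname{Prox}_{\lambda h}(u)$ if and only if $\lambda^{-1}\exp_{x'}^{-1}u\in\partial h(x')$. In this case,*
$$2\lambda h(x')+d^2(x',u)+d^2(x',x)\le 2\lambda h(x)+d^2(x,u)\quad\forall x\in M.\tag{2}$$

The next result is needed only in Example 1.

**Lemma 2** ([16, Theorem 1.10]). *Let $E\subset\mathbb R^m$ be compact, let $f:E\to\mathbb R$, and let $G:E\to\mathbb R^m$ be continuous. Suppose that $f(x)-f(y)\ge G(y)\cdot(x-y)$ for all $x,y\in E$, with equality only if $G(x)=G(y)$. Then $f$ has a convex $C^1$ extension whose gradient equals $G$ on $E$.*

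We now turn to curves in Euclidean space. Intervals are compact, $|J|$ is the length of $J$, and $[s,t]$ is the interval between $s$ and $t$ in either order. For a Lipschitz curve $z$ in $\mathbb R^N$, define
$$A(J)=\sup\Big|\int_{J'}R(z)\cdot dz\Big|.$$
The supremum is over all intervals $J'\subset J$ and all $1$-Lipschitz mappings $R:\mathbb R^N\to\mathbb R^N$ which vanish somewhere on $z(J)$. This quantity does not depend on the parametrization, and
$$\tfrac12(\operatorname{diam}z(J))^2\le A(J)\le(\operatorname{length}z|_J)^2.\tag{3}$$

**Lemma 3.** *Let $\eta\ge0$, and let $x:[r,t]\to\mathbb R^m$ satisfy*
$$|x(t_2)-x(t_3)|\le|x(t_1)-x(t_3)|+\eta\quad\text{whenever }t_1\le t_2\le t_3.$$
*Let $[a_i,b_i]$ be finitely many nonoverlapping subintervals with $s_i:=|x(b_i)-x(a_i)|\ge16(m+1)\eta$. Then $\sum_i s_i^2\le C_m|x(t)-x(r)|^2$.*

**Proof.** Put $\Delta=|x(t)-x(r)|$. The curve lies within $\Delta+\eta$ of $x(t)$. If the family is nonempty, it follows that $\eta\le\Delta$, so the curve has diameter at most $4\Delta$.

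Fix $s>0$. List the intervals with $s\le s_i<2s$ from left to right, and put $p_i=x(a_i)$. For $i<j$ we have $s_i\le2|p_j-p_i|+\eta$, and hence
$$|p_j-p_i|\ge s/4\ge(2m+2)\eta.$$
For $i<j<k$, put $u=p_j-p_i$ and $v=p_k-p_i$. Squaring $|u-v|\le|v|+\eta$ gives
$$u\cdot v\ge-\eta|v|\ge-|u||v|/(2m+2).$$
By Carathéodory's theorem, every convex combination of the unit vectors $(p_j-p_i)/|p_j-p_i|$, $j>i$, therefore has norm at least $c=(2m+2)^{-1/2}$. Separate this convex hull from the origin. We obtain a vector $e_i$ in a fixed finite $c/2$-net of the unit sphere such that $e_i\cdot(p_j-p_i)\ge cs/8$ for all $j>i$.

Each vector of the net is used at most $1+32\Delta/(cs)$ times. Thus the intervals under consideration contribute at most $C_ms\Delta$ to $\sum s_i^2$. Summing over dyadic $s\le4\Delta$ completes the proof. □

The idea of the next lemma is that chords at widely separated scales must point in different directions. In finite dimension, only a few scales can therefore contribute at a typical point.

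**Lemma 4.** *Let $z:[0,T]\to\mathbb R^N$ be Lipschitz, and extend it to $\mathbb R$ by its endpoint values. Suppose that every interval $J\subset[0,T]$ contains a point $q$ and carries an absolutely continuous measure $\nu$ with $\nu(J)\le|J|$ such that, for all $s,t\in J$,*
$$(z(t)-z(q))\cdot(z(t)-z(s))\le\tfrac14|z(t)-z(q)||z(t)-z(s)|+\nu([s,t]).\tag{4}$$
*Put $\tau_k=2^{-k}T$ and $Q_z(\tau)=\tau^{-1}\int_{\mathbb R}|z(t+\tau)-z(t)|^2dt$. Then*
$$\sum_{k\ge0}Q_z(\tau_k)\le C_NT\qquad\text{and}\qquad A([0,T])\le C_NT.$$

**Proof.** The hypothesis extends to all intervals in $\mathbb R$. Taking $s=q$ in (4) gives $|z(t)-z(q)|^2\le\frac43|J|$. Consequently,
$$|z(t)-z(s)|\le3|t-s|^{1/2}.\tag{5}$$

Fix $\vartheta\in[0,2T]$, and let the grid of level $k\ge0$ have endpoints $\vartheta+2\tau_k\mathbb Z$. On each interval $J$ of this grid, with its associated $q$ and $\nu$, put
$$g_k(t)=|J|^{-1/2}(z(t)-z(q)),\qquad\gamma=\max_J|g_k|\le2.$$
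By (5), $|g_k|\ge\gamma/2$ on a subinterval of length $\gamma^2|J|/36$. Hence $\int_J|g_k|^2\ge\gamma^4|J|/144$.

If $\gamma>0$, call $t\in J$ *$k$-exceptional* when it lies in a grid interval $J'\subset J$ with $\nu(J')>300\gamma^{-2}|J'|$. The maximal such intervals have total length at most $\gamma^2|J|/300$. They therefore carry at most half of $\int_J|g_k|^2$.

Suppose that $t$ is neither $k$-exceptional nor a grid endpoint, and let $j>k$. In (4), take for $s$ the point associated with the level $j$ interval containing $t$. This gives
$$g_k(t)\cdot g_j(t)\le\tfrac14|g_k(t)||g_j(t)|+300\gamma^{-2}2^{-(j-k)/2}.$$
If both vectors have norm at least $2^{-l}$ and $j-k\ge8l+22$, their angle is thus at least $\pi/3$. At most $3^N$ vectors can have all mutual angles this large.

Hence, for each integer $l\ge0$, there are at most $3^N(8l+22)$ levels $k$ at which $t$ is not exceptional and $|g_k(t)|\ge2^{-l}$. The sum of $|g_k(t)|^2$ over the nonexceptional levels is therefore at most $C_N$. All the $g_k$ vanish outside $[-2T,3T]$, so
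$$\sum_k\int|g_k|^2\le C_NT.$$
When $t$ and $t+\tau_k$ lie in the same level $k$ interval,
$$\tau_k^{-1}|z(t+\tau_k)-z(t)|^2\le4|g_k(t)|^2+4|g_k(t+\tau_k)|^2.$$
Integrate over these $t$, sum over $k$, and average over $\vartheta$. Each pair $t,t+\tau_k$ lies in a common interval for half of the values of $\vartheta$, so the first assertion follows.

Now let $R$ be $1$-Lipschitz and vanish at a point of the curve. Put
$$W(\tau)=\tau^{-1}\int_{\mathbb R}R(z(t))\cdot(z(t+\tau)-z(t))\,dt.$$
Then $W(\tau)\to\int R(z)\cdot dz$ as $\tau\to0$, and $|W(T)|\le18T$ by (5). Moreover,
$$W(\tau)-W(2\tau)=\frac1{2\tau}\int\big[R(z(t+\tau))-R(z(t))\big]\cdot\big[z(t+2\tau)-z(t+\tau)\big]dt,$$
which is at most $Q_z(\tau)/2$ in absolute value. Hence $|\int R(z)\cdot dz|\le C_NT$. The same argument applies on any subinterval after subtracting from $R$ a constant of norm at most $3\sqrt T$. This changes the integral by at most $9T$. □

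**Proposition 1.** *Let $z:I\to\mathbb R^N$ be Lipschitz, and let $x$ consist of its first $m$ components. Let $w$ be a measure on $I$ whose density lies between two positive constants. For $\sigma>0$, put*
$$D(J)=\operatorname{diam}x(J),\qquad\beta(J)=w(J)+\sigma A(J).$$
*Assume that the following hold for some $\Lambda\ge1$:*

*(P1) For every interval $J\subset I$, there are $q\in J$ and a $\Lambda\sigma$-Lipschitz mapping $R$ with $R(z(q))=0$ such that $\Theta(z)=z-z(q)+R(z)$ satisfies*
$$\int_J|\Theta(z)\cdot\dot z|\,dt\le\Lambda\big(D(J)^2+\beta(J)\big);$$

*(P2) $|x(s)-x(t)|\le|x(r)-x(t)|+\Lambda\sqrt{\beta([r,t])}$ whenever $r\le s\le t$.*

*Then there are constants $\sigma_0,C>0$, depending only on $N$ and $\Lambda$, such that $\sigma\le\sigma_0$ implies*
$$A(I)\le C\big(D(I)^2+w(I)\big).$$

**Proof.** *Step 1: Reparametrization.* For $t\in I$, consider the suprema of $\sum D(J_i)^2$ and of $\sum A(J_i)$ over finite nonoverlapping families of intervals to the left of $t$. Both are nondecreasing functions of $t$. They are Lipschitz, because removing a terminal arc of length $l$ changes $D^2$ and $A$ by at most $2l\operatorname{length}z$.

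Let $\xi$ and $\alpha$ be their Stieltjes measures, and put $\omega=w+\sigma\alpha$. Then
$$\xi(J)\ge D(J)^2,\qquad\alpha(J)\ge A(J),\qquad\omega(J)\ge\beta(J).$$
Integrating $\Theta(z)\cdot dz$ from $q$ to $t$ and using (P1), we find that
$$(\operatorname{diam}z(J))^2\le16\Lambda(\xi+\omega)(J).$$
For $s,t\in J$, we also have
$$(z(t)-z(q))\cdot(z(t)-z(s))=\int_s^t\Theta\cdot dz-\int_s^tR\cdot dz+\tfrac12|z(t)-z(s)|^2$$
and
$$\Big|\int_s^tR\cdot dz\Big|\le\Lambda\sigma|z(t)-z(q)||z(t)-z(s)|+\Lambda\sigma A([s,t]).$$
If $\Lambda\sigma\le1/4$, then (4) holds with $\nu=|\Theta\cdot\dot z|\,dt+9\Lambda(\xi+\omega)$, and $\nu(J)\le10\Lambda(\xi+\omega)(J)$.

Make the bi-Lipschitz change of time which turns $10\Lambda(\xi+\omega)$ into Lebesgue measure on $I=[0,T]$. Extend $z$ by its endpoint values and $\omega$ by zero. Lemma 4 applies on every subinterval, and so
$$\alpha(I)\le CT,\qquad\sum_{k\ge0}Q_x(\tau_k)\le CT.\tag{6}$$

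*Step 2: A bound for $T$.* We claim that
$$T\le C\big(D(I)^2+\omega(I)\big).\tag{7}$$
This is clear if $\omega(I)\ge\xi(I)$. Otherwise, $T\le20\Lambda\xi(I)$. We can then choose finitely many nonoverlapping intervals $J_i=[a_i,b_i]$ whose chords $s_i=|x(b_i)-x(a_i)|>0$ satisfy $\sum s_i^2\ge T/(40\Lambda)$. After discarding those with $|J_i|>80\Lambda s_i^2$, we have
$$\sum s_i^2\ge\frac T{80\Lambda},\qquad s_i^2\le|J_i|\le80\Lambda s_i^2.$$

Fix an integer $L\ge1$, and let $\hat J_i$ be the closed $2^{L+1}|J_i|$-neighborhood of $J_i$. Call $i$ *good* if $s_i\ge16(m+1)\Lambda\,\omega(\hat J_i)^{1/2}$, and *bad* otherwise.

For bad $i$, we have $|\hat J_i|\le C2^L\omega(\hat J_i)$. By the Vitali covering lemma, the bad $\hat J_i$ have a disjoint subfamily whose triples cover them all. Hence
$$\sum_{\rm bad}s_i^2\le\sum_{\rm bad}|J_i|\le C2^L\omega(I).$$

Associate with each good $i$ the $L$ numbers $\tau=2^{-k}T$, $k\in\mathbb Z$, which lie in $[2|J_i|,2^{L+1}|J_i|)$. For such a $\tau$, the inclusion $J_i\subset[t,t+\tau]$ holds for a set of $t$ of measure at least $\tau/2$, and it implies $[t,t+\tau]\subset\hat J_i$. By (P2), Lemma 3 applies on $[t,t+\tau]$ with $\eta=\Lambda\,\omega([t,t+\tau])^{1/2}$. Integrating its conclusion in $t$ gives
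$$\sum_{i\text{ good, associated with }\tau}s_i^2\le CQ_x(\tau).$$
At most $L$ of the numbers $\tau$ which occur exceed $T$, and for these $Q_x(\tau)\le2D(I)^2$. Summing over $\tau$ and using (6), we get
$$L\sum_{\rm good}s_i^2\le CT+CLD(I)^2.$$
Altogether,
$$\frac T{80\Lambda}\le\frac{CT}L+CD(I)^2+C2^L\omega(I),$$
with $C$ independent of $L$. Choosing $L$ large proves (7).

By (6) and (7), $\alpha(I)\le C(D(I)^2+w(I)+\sigma\alpha(I))$. For small $\sigma$ the last term can be absorbed, and the assertion follows from $A(I)\le\alpha(I)$. □

## 3. Main Result

We work under the following conditions:

(A1) $h:M\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, and its set $S$ of minimizers is nonempty;

(A2) Either $\partial h(p)=\{0\}$ for all $p\in S$, as is the case when $h$ is differentiable, or $M$ is symmetric;

(C1) $0<\lambda_0\le\lambda_1\le\cdots$ and $\bar\lambda:=\lim\lambda_n<\infty$.

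> **Algorithm 1: Trapezoidal proximal gradient method**
>
> **Initialization:** Take $x_0\in M$ and $v_0\in\partial h(x_0)$.
>
> **Step 1:** Compute $u_n=\exp_{x_n}(-\lambda_nv_n)$.
>
> **Step 2:** Compute $x_{n+1}=\operatorname{Prox}_{\lambda_nh}(u_n)$ and $v_{n+1}=\lambda_n^{-1}\exp_{x_{n+1}}^{-1}u_n$. Increase $n$ by one and repeat.

**Remark 1.** By Lemma 1, $v_n\in\partial h(x_n)$ for all $n$. For differentiable $h$, Algorithm 1 is therefore the iteration of (1) with step sizes $\lambda_n$.

We may assume that $\min h=0$. Put
$$\ell_n(x)=\langle v_n,\exp_{x_n}^{-1}x\rangle\le h(x)-h(x_n),\tag{8}$$
$$d_n=d(x_n,x_{n+1}),\qquad w_n=d_n^2+|\ell_n(x_{n+1})|+(\lambda_{n+1}-\lambda_n)+2^{-n}.$$

**Lemma 5.** *Assume (A1) and (C1). Then:*

*(i) The sequences $\{h(x_n)\}$ and $\{\|v_n\|\}$ are bounded, and $\sum d_n^2<\infty$;*

*(ii) If $(p,v)$ is a cluster point of $\{(x_n,v_n)\}$, then $\pm v\in\partial h(p)$ and $p\in S$;*

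*(iii) If $B\subset M$ is bounded, then $\sum_{n=a}^{b-1}w_n\to0$ as $a\to\infty$, uniformly over all $b>a$ with $x_a,\dots,x_b\in B$.*

**Proof.** Put $\rho_n=\|v_n\|^2$ and $E_n=2h(x_n)/\lambda_n+\rho_n$. By (2) and (C1),
$$E_{n+1}+\bar\lambda^{-2}d_n^2\le E_n.$$
This proves (i) and shows that $E_n$ has a limit $E$.

If $(x_{n_j},v_{n_j})\to(p,v)$, then $u_{n_j}\to\exp_p(-\bar\lambda v)$. Hence $(x_{n_j+1},v_{n_j+1})\to(p,-v)$. Thus $\pm v\in\partial h(p)$, so $0\in\partial h(p)$, which proves (ii). In addition, $h(x_{n_j})\le\|v_{n_j}\|d(x_{n_j},p)\to0$. It follows that $\rho_n\to E$ along the indices with $x_n\in B$.

For $x_n\in B$, apply Taylor's formula to $\frac12d^2(\cdot,u_n)$ at $x_n$ and at $x_{n+1}$. It shows that both $\ell_n(x_{n+1})$ and $\ell_{n+1}(x_n)$ equal
$$\tfrac12\lambda_n(\rho_{n+1}-\rho_n)+O(d_n^2).$$
Their sum is nonpositive by (8), so $\rho_{n+1}-\rho_n\le Cd_n^2$. Therefore
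$$\sum_{n=a}^{b-1}|\rho_{n+1}-\rho_n|\le\rho_a-\rho_b+2C\sum_{n\ge a}d_n^2,$$
and (iii) follows. □

From now on, assume (A2) as well, and let $(p,\bar v)$ be a cluster point of $\{(x_n,(-1)^nv_n)\}$. By Lemma 5, $p\in S$ and $\pm\bar v\in\partial h(p)$. The two functions
$$\frac1{2\bar\lambda}d^2\big(\cdot,\exp_p(\pm\bar\lambda\bar v)\big)$$
have the same positive definite Hessian at $p$. Indeed, either $\bar v=0$, or the symmetry at $p$ interchanges them. This is the only use of (A2).

Choose a basis of $T_pM$ which is orthonormal for this Hessian, and identify $M$ with $\mathbb R^m$ through $\exp_p$. Dots and single bars refer to these coordinates. For a tangent vector $v$, let $v^\flat$ denote the components of the covector $\langle v,\cdot\rangle$. Let $\mathcal L(x,x')$ denote the components of $\exp_x^{-1}x'$, so that $\ell_n(x')=v_n^\flat\cdot\mathcal L(x_n,x')$. The mapping $\mathcal L$ is smooth, and
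$$\partial_2\mathcal L(x,x)=-\partial_1\mathcal L(x,x)=\mathrm{Id},\qquad\mathcal L(x,x')=x'-x+O\big((|x|+|x'|)^3\big).\tag{9}$$
The last relation holds because the Christoffel symbols vanish at the origin.

Put
$$z_n=(x_n,y_n,\theta_n):=\big(x_n,\ (-1)^nv_n^\flat-\bar v^\flat,\ \lambda_n-\bar\lambda\big)\in\mathbb R^{2m+1}.$$
The origin is a cluster point of $\{z_n\}$.

Given $z=(x,y,\theta)$ near the origin and a sign $\varepsilon$, put $\lambda=\bar\lambda+\theta$ and define $v\in T_xM$ by $v^\flat=\varepsilon(\bar v^\flat+y)$. Let $H_\varepsilon(z)$ be the matrix of second partial derivatives at $x$ of $\frac1{2\lambda}d^2(\cdot,\exp_x(-\lambda v))$. The matrices $H_\pm$ are symmetric and smooth in $z$, and $H_\pm(0)=\mathrm{Id}$.

The differential of $\frac1{2\lambda_n}d^2(\cdot,u_n)$ equals $v_n^\flat$ at $x_n$ and $-v_{n+1}^\flat$ at $x_{n+1}$. Write $\delta_n=x_{n+1}-x_n$ and $\varepsilon=(-1)^n$. For $z_n$ near the origin, we obtain
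$$\begin{aligned}v_n^\flat+v_{n+1}^\flat&=-H_\varepsilon(z_n)\delta_n+O(d_n^2),\\ y_{n+1}-y_n&=\varepsilon H_\varepsilon(z_n)\delta_n+O(d_n^2).\end{aligned}\tag{10}$$
Since $v_n^\flat\cdot\delta_n=\ell_n(x_{n+1})+O(d_n^2)$, we also have
$$|z_{n+1}-z_n|^2+|v_n^\flat\cdot\delta_n|\le Cw_n.\tag{11}$$

In the next two lemmas, $\sigma>0$ is small and $I=[a,b]$ is an interval with integer endpoints such that $|z_n|\le\sigma$ for all $n\in I$. **All constants are independent of $\sigma$, $a$ and $b$.** Let $z(t)$ be the piecewise linear interpolant of $\{z_n\}$, and let $w$ have density $w_n$ on $(n,n+1)$.

By a *remainder at $\zeta$* we mean a $C\sigma$-Lipschitz mapping on the ball $|z|\le\sigma$ which vanishes at $\zeta$. We extend it to $\mathbb R^{2m+1}$ by composing with the projection onto the ball.

**Lemma 6.** *(i) For every $\zeta=(x',y',\theta')$ with $|\zeta|\le\sigma$, there is a field $F_\zeta$, equal to $(x-x',0,0)$ plus a remainder at $\zeta$, such that on each $(n,n+1)\subset I$,*
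$$F_\zeta(z)\cdot\dot z=\ell_n(x')+\ell_{n+1}(x')+O(w_n).$$

*(ii) For every integer $k\in I$, there is a field $G_k$, equal to $(0,y-y_k,\theta-\theta_k)$ plus a remainder at $z_k$, such that on each $(n,n+1)\subset I$,*
$$|G_k(z)\cdot\dot z|\le|\ell_k(x_n)|+|\ell_k(x_{n+1})|+Cw_n.$$

**Proof.** Given smooth $\mathbb R^m$-valued functions $f_\pm$ of $(z,\zeta)$, define
$$g=(H_++H_-)^{-1}(f_+-f_-),\qquad F=(f_+-H_+g,\ g,\ 0).$$
Since $f_+-H_+g+\varepsilon H_\varepsilon g=f_\varepsilon$, relations (10) and (11) yield
$$F(z(t),\zeta)\cdot\dot z(t)=f_\varepsilon(z_n,\zeta)\cdot\delta_n+O(w_n)\tag{12}$$
for $n<t<n+1$ and $\varepsilon=(-1)^n$.

(i) Take
$$f_\varepsilon=-H_\varepsilon(z)\mathcal L(x,x')-\varepsilon\big(\mathrm{Id}+\partial_1\mathcal L(x,x')\big)^{\mathsf T}(\bar v^\flat+y).$$
By Taylor's formula, (10) and (11),
$$\begin{aligned}\ell_n(x')+\ell_{n+1}(x')&=(v_n^\flat+v_{n+1}^\flat)\cdot\mathcal L(x_n,x')-v_n^\flat\cdot\partial_1\mathcal L(x_n,x')\delta_n+O(d_n^2)\\&=f_\varepsilon(z_n,\zeta)\cdot\delta_n+O(w_n).\end{aligned}$$
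By (9), the functions $f_\pm$ vanish when $z=\zeta$, and their linear part at $(0,0)$ is $x-x'$. Hence $F$ vanishes when $z=\zeta$ and has linear part $(x-x',0,0)$. The difference between $F$ and its linear part has derivative $O(\sigma)$, so it is a remainder at $\zeta$. Now apply (12).

(ii) Take
$$f_\varepsilon=\varepsilon\big[\bar v^\flat+y-\partial_2\mathcal L(x',x)^{\mathsf T}(\bar v^\flat+y')\big].$$
These functions vanish when $z=\zeta$ and have linear part $\varepsilon(y-y')$. Thus $F$ equals $(0,y-y',0)$ plus a remainder at $\zeta$. For $\zeta=z_k$,
$$f_\varepsilon(z_n,z_k)\cdot\delta_n=v_n^\flat\cdot\delta_n-(-1)^{n+k}\big[\ell_k(x_{n+1})-\ell_k(x_n)\big]+O(d_n^2).$$
Since $|\dot\theta|\le w_n$, the field $G_k=F+(0,0,\theta-\theta_k)$ has the required property. □

**Lemma 7.** *The curve $z$ satisfies (P1) and (P2) with a constant $\Lambda$ independent of $\sigma$, $a$ and $b$.*

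**Proof.** First let $J=[i,j]$ have integer endpoints $i<j$. Put $B=D(J)^2+\beta(J)$ and write
$${\sum_n}'c_n=\sum_{n=i}^{j-1}(c_n+c_{n+1}).$$
Integrating Lemma 6(i) with $\zeta=z_k$ gives
$$\Big|{\sum_n}'\ell_n(x_k)\Big|\le CB\quad\text{for every integer }k\in J.\tag{13}$$

Let $k_0\in J$ minimize $h(x_k)$, and put $\eta_k=h(x_k)-h(x_{k_0})\ge0$. By (8), $\eta_n\le-\ell_n(x_{k_0})$, so (13) gives $\sum'_n\eta_n\le CB$. Again by (8), $\ell_n(x_k)\le\eta_k$, and hence $|\ell_n(x_k)|\le2\eta_k-\ell_n(x_k)$. It follows that
$${\sum_k}'\,{\sum_n}'|\ell_n(x_k)|\le C(j-i)B.$$
This double sum is unchanged when $n$ and $k$ are interchanged. Consequently, some $k\in J$ satisfies
$${\sum_n}'\big(|\ell_n(x_k)|+|\ell_k(x_n)|\big)\le CB.$$
By Lemma 6, (P1) holds with $q=k$ and $\Theta=F_{z_k}+G_k$. Integrating $\Theta\cdot dz$ also shows that $|z(t)-z_k|^2\le CB$ on $J$.

Next, $\ell_n(x_{k_0})\le0$ for $n\in J$. Lemma 6(i) therefore gives
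$$|x(t_2)-x_{k_0}|\le|x(t_1)-x_{k_0}|+\eta\quad\text{for }t_1\le t_2\text{ in }J,$$
where $\eta=C\sqrt{\beta(J)}$. In particular, $|x_j-x_{k_0}|\le\eta$. For $s\in J$, we conclude that
$$|x(s)-x_j|\le|x_i-x_{k_0}|+2\eta\le|x_i-x_j|+3\eta,$$
which is (P2) for $[r,t]=J$.

A general interval $J$ consists of an interval with integer endpoints, possibly absent, and at most two parts of single steps. By (11), the curve has length at most $C\sqrt{w(J)}$ on these parts. This extends (P2) to $J$. It also extends (P1), because $|\Theta|\le C\sqrt B$ there. If $J$ contains no complete step, take any $q\in J$ and $R=0$. □

**Theorem 1.** *Assume (A1), (A2) and (C1), and let $\{(x_n,v_n)\}$ be generated by Algorithm 1. Then either $d(x_0,x_n)\to\infty$, or*
$$x_n\to p\in S\quad\text{and}\quad(-1)^nv_n\to\bar v,\qquad\text{where }\pm\bar v\in\partial h(p).$$
*If $S$ is bounded, then the second alternative holds.*

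**Proof.** Suppose that the first alternative fails. By Lemma 5, the sequence $\{(x_n,(-1)^nv_n)\}$ has a cluster point $(p,\bar v)$. We use the notation above and show that $z_n\to0$.

Let $|z_n|\le\sigma$ on $I=[a,b]$. For small $\sigma$, Lemma 7 and Proposition 1 give
$$A(I)\le C\big(D(I)^2+w(I)\big).\tag{14}$$
Now apply Lemma 6(i) with $\zeta=0$. By (3), the integral of its remainder over any subinterval of $I$ has absolute value at most
$$C\sigma\big(A(I)+|z_a|\operatorname{diam}z(I)\big)\le C'\sigma\big(A(I)+|z_a|^2\big).$$
Since $\ell_n(p)\le0$ for all $n$, it follows that
$$D(I)^2\le4\max_I|x|^2\le C\big(|z_a|^2+w(I)+\sigma A(I)\big).$$
Insert this into (14), and fix $\sigma$ so small that the term $\sigma A(I)$ can be absorbed. In view of (3), we arrive at
$$\max_I|z|^2\le C\big(|z_a|^2+w(I)\big).\tag{15}$$

Take $a$ from a subsequence along which $z_a\to0$. If $a$ is large, then Lemma 5(iii) and (15) improve the bound $|z_n|\le\sigma$ on $[a,b]$ to $|z_n|\le\sigma/2$, whatever $b$ is. By (10) and Lemma 5(i), we also have $|z_{n+1}-z_n|\le\sigma/2$ whenever $n\ge a$ and $|z_n|\le\sigma$. Induction shows that $|z_n|\le\sigma$ for all $n\ge a$. Thus (15) holds for every $b>a$. Letting $a\to\infty$ along the subsequence gives $z_n\to0$.

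Finally, suppose that $S$ is bounded. Then $h$ has a positive infimum on a large sphere centered at a point of $S$. By convexity, all sublevel sets of $h$ are bounded. Lemma 5(i) now excludes the first alternative. □

## 4. Applications

### 4.1. An Application to the Geodesic Implicit Midpoint Rule

For the gradient flow of $h$ and a time step $\tau>0$, the geodesic implicit midpoint rule [9] passes from $q_n$ to $q_{n+1}$ by solving
$$q_n=\exp_{x_n}\big(\tfrac\tau2\nabla h(x_n)\big),\qquad q_{n+1}=\exp_{x_n}\big(-\tfrac\tau2\nabla h(x_n)\big).$$

**Theorem 2.** *Let $h$ be a differentiable convex function on a Hadamard manifold, with a nonempty and bounded set of minimizers. For every $\tau>0$ and every $q_0$, the sequence $\{q_n\}$ is well defined and converges to a minimizer of $h$.*

**Proof.** By Lemma 1, the first equation means that $x_n=\operatorname{Prox}_{(\tau/2)h}(q_n)$. Thus $\{x_n\}$ is generated by Algorithm 1 with $\lambda_n=\tau/2$. Theorem 1 gives $x_n\to p\in S$ and $\nabla h(x_n)\to0$, so $q_n\to p$. □

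### 4.2. An Application to Constrained Convex Minimization

**Theorem 3.** *Let $K$ be a closed convex subset of a symmetric Hadamard manifold. Let $h:K\to\mathbb R$ be lower semicontinuous and convex, with a nonempty and bounded set of minimizers. For any $\lambda>0$ and $q_0\in M$, define*
$$x_n=\arg\min_{x\in K}\Big\{h(x)+\frac1{2\lambda}d^2(x,q_n)\Big\},\qquad q_{n+1}=\exp_{x_n}\big(-\exp_{x_n}^{-1}q_n\big).$$
*Then $\{x_n\}$ converges to a minimizer $p$. Moreover, $\{q_{2n}\}$ and $\{q_{2n+1}\}$ converge to points whose midpoint is $p$.*

**Proof.** Extend $h$ by $+\infty$ outside $K$, and apply Theorem 1 with $v_n=\lambda^{-1}\exp_{x_n}^{-1}q_n$. The two limits are $\exp_p(\pm\lambda\bar v)$. □

**Remark 2.** Theorem 3 applies to products of manifolds of positive definite matrices, where the mapping $q_n\mapsto q_{n+1}$ need not be nonexpansive [8].

## 5. Examples

The first example explains why the area estimate is used. Under the assumptions of Theorem 1, both $\sum d_n$ and $\sum\|v_n\|^2$ may diverge. The latter series is the usual error term in quasi-Fejér arguments.

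**Example 1.** *There is a coercive convex $C^1$ function on $\mathbb R^2$ for which an orbit of (1), with $\lambda=1$, satisfies $\sum|x_{n+1}-x_n|=\sum|v_n|^2=\infty$.*

For a small $c>0$ and $n\ge1$, put
$$U_n=\big((-1)^{\lfloor n/2\rfloor}c/n,\ (-1)^nn^{-1/2}\big),$$
$$x_n=(a_n,b_n)=U_n+U_{n+1},\qquad v_n=(a_n^*,b_n^*)=U_n-U_{n+1}.$$
The numbers $b_n$ and $b_n^*$ have the same sign, and their absolute values decrease strictly to zero. The same is true of $a_n$ and $a_n^*$ within each parity class. By piecewise linear interpolation of derivatives, there are even, strictly convex $C^1$ functions $\psi,\phi_0,\phi_1$, vanishing at $0$, with
$$\psi'(b_n)=b_n^*,\qquad\phi_{n\bmod2}'(a_n)=a_n^*.$$
Since $\psi'(s)$ is comparable to $s^{1/3}$ for small $s>0$, both $\psi(b_n)$ and $b_nb_n^*-\psi(b_n)$ are at least $c_0n^{-2}$. Here $c_0>0$ does not depend on $c$.

Put $h_n=\phi_{n\bmod2}(a_n)+\psi(b_n)$, and set $x_\infty=v_\infty=0$ and $h_\infty=0$. We claim that
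$$h_n-h_k-v_k\cdot(x_n-x_k)>0\quad\text{for }n\ne k.$$
If $n$ and $k$ have the same parity, or one of them is $\infty$, this follows from strict convexity. Otherwise $b_k^*b_n<0$, and the left side is at least
$$c_0(n^{-2}+k^{-2})-4c^2/(nk),$$
which is positive when $2c^2<c_0$.

Lemma 2 provides a convex $C^1$ function $h\ge0$ with $\nabla h(x_n)=v_n$. Adding the squared distance to a disc containing all the $x_n$ makes it coercive. Since $x_n-v_n=x_{n+1}+v_{n+1}$, the sequence $\{x_n\}$ is an orbit of (1). Finally, $|x_{n+1}-x_n|\ge c/n$ and $|v_n|^2\ge1/n$.

The second example shows that the first alternative in Theorem 1 does occur.

**Example 2.** *Let $\kappa=144$, and let $M=\mathbb R^3$ carry the metric $dt^2+e^{-2t}da^2+e^{-2\kappa t}db^2$. Then*
$$h=f+g,\qquad f=\frac{a^4e^{-t}}{(a^2+e^{2t})^3},\qquad g=b^2e^{-\kappa t},$$
*is convex, and its minimizers form the $t$-axis. For every $\lambda>0$, some orbit of (1) tends to infinity.*

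*Geometry.* The isometries $(t,a,b)\mapsto(t+t_0,e^{t_0}a+a_0,e^{\kappa t_0}b+b_0)$ act transitively and preserve the orthonormal frame
$$X_1=\partial_t,\qquad X_2=e^t\partial_a,\qquad X_3=e^{\kappa t}\partial_b.$$
The nonzero covariant derivatives of this frame are
$$\nabla_{X_2}X_2=X_1,\quad\nabla_{X_2}X_1=-X_2,\quad\nabla_{X_3}X_3=\kappa X_1,\quad\nabla_{X_3}X_1=-\kappa X_3.$$
The curvature operator is diagonal, with sectional curvatures $-1$, $-\kappa^2$ and $-\kappa$ on $X_1\wedge X_2$, $X_1\wedge X_3$ and $X_2\wedge X_3$. Thus $M$ is a Hadamard manifold. The planes $b=\text{const}$ and $a=\text{const}$ are totally geodesic hyperbolic planes.

*Convexity.* We have $f=\Phi(ae^{-t},a^2e^{-t}+e^t)$, where $\Phi(\phi,\psi)=\phi^4/\psi^3$ is convex and positively homogeneous of degree one for $\psi>0$. Both arguments satisfy $\phi''=\phi$ along unit speed geodesics of a plane $b=\text{const}$. By Euler's identity, $f''\ge f\ge0$ along these geodesics. Moreover, $\operatorname{Hess}f(X_i,X_3)=0$ for $i=1,2$, and $\operatorname{Hess}f(X_3,X_3)=-\kappa\partial_tf\ge0$. Hence $f$ is convex. The same argument applies to $g=(be^{-\kappa t})^2/e^{-\kappa t}$ on the planes $a=\text{const}$, with $\phi''=\kappa^2\phi$.

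*One step.* Fix $\lambda$, and put $s=ae^{-t}$, $r=2\lambda|b|$ and $\epsilon=e^{-3t}$. Then $f=\epsilon s^4/(1+s^2)^3$, $X_3h=2b$, and $X_if=-p_i(s)f$ for $i=1,2$, where
$$p_1(s)=1+\frac6{1+s^2},\qquad p_2(s)=\frac{6s}{1+s^2}-\frac4s.$$
Let $x=(t,a,b)$ satisfy $1\le r\le3$ and $3\le s\le s_1$, with $s_1$ to be chosen below and $t$ large. Put $u=\exp_x(-\lambda\nabla h(x))$ and $x'=\operatorname{Prox}_{\lambda h}(u)$. Write $\delta=\exp_x^{-1}x'=\sum\delta_iX_i$, and mark the coordinates of $x'$ by primes. By homogeneity, the estimates below are uniform.

Let $\Sigma=\{b=0\}$, $\bar x=(t,a,0)$ and $\bar u=\exp_{\bar x}(-2\lambda bX_3)$. Then
$$d(x,\bar x)=O(\epsilon^2),\qquad d(u,\bar u)=O(\epsilon),\qquad d(\bar u,\Sigma)=r.$$
By (2),
$$d^2(x',u)+\|\delta\|^2\le r^2+O(\epsilon).$$
Hence $b'$ and $t'-t$ are bounded, and $d(x',\Sigma)=O(\epsilon^2)$. Since $\Sigma$ is totally geodesic, $\delta_3=O(\epsilon^2)$. Also $d(x',u)\ge r-O(\epsilon)$, and therefore $\|\delta\|^2=O(\epsilon)$.

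The geodesic from $\bar u$ to $\bar x$ lies in a plane $a=\text{const}$, with parallel normal $X_2$. The Jacobi equation shows that the Hessian of $\frac12d^2(\cdot,\bar u)$ at $\bar x$ is $\operatorname{diag}(\mu_1,\mu_2,\mu_3)$, where
$$\mu_1=\kappa r\coth(\kappa r)\ge144r,\qquad1\le\mu_2\le12r\coth(12r)\le13r,\qquad\mu_3=1.$$
The gradient of $\frac12d^2(\cdot,u)$ is $\lambda\nabla h$ at $x$ and $-\lambda\nabla h$ at $x'$. Expanding its frame components with the covariant derivatives listed above, we obtain
$$-\lambda\big(X_ih(x)+X_ih(x')\big)=\mu_i\delta_i+O\big(\|\delta\|^2+\epsilon^2\big),\qquad i=1,2,3.$$
For $i=1,2$ the left side is $O(\epsilon)$, so $\|\delta\|=O(\epsilon)$. Substituting this back gives $\delta_i=2\lambda fp_i/\mu_i+O(\epsilon^2)$ for $i=1,2$, and $b+b'=O(\epsilon^2)$. Therefore
$$t'-t=\frac{2\lambda fp_1}{\mu_1}+O(\epsilon^2),\qquad s'-s=2\lambda f\Big(\frac{p_2}{\mu_2}-\frac{sp_1}{\mu_1}\Big)+O(\epsilon^2),\qquad r'-r=O(\epsilon^2).$$

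*Escape.* At $s=3$ we have $sp_1/p_2=144/14<\mu_1/\mu_2$, so the bracket is positive near $s=3$. Choose $s_1$ so large that the bracket is negative near $s_1$ for all $r\in[1,3]$. For large $t$, it follows that $s'\in[3,s_1]$ and $c\epsilon\le t'-t\le C\epsilon$ with $c>0$. In particular,
$$|r'-r|\le C\big(e^{-3t}-e^{-3t'}\big).$$
Start with $s=3$, $r=2$ and $t$ sufficiently large. The last estimate telescopes, so $r$ remains in $[1,3]$ and all the estimates apply at every step. Since $t_{n+1}\ge t_n+ce^{-3t_n}$, we have $t_n\to\infty$. Thus $d(x_0,x_n)\ge t_n-t_0\to\infty$.

## 6. Conclusions

For a differentiable convex function with a nonempty and bounded set of minimizers, the iteration of the mapping proposed in [5, Section 4.2] converges for every step size on every finite-dimensional Hadamard manifold. Boundedness cannot be omitted, and the orbits need not have finite length. On symmetric Hadamard manifolds, the convergence theorem extends to nonsmooth and constrained problems. We have not decided whether condition (A2) can be removed, that is, whether bounded orbits converge for nonsmooth functions on nonsymmetric manifolds.

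## References

1. Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *Rev. Fr. Inform. Rech. Opér.* **1970**, *4*, 154–158.
2. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
3. Ferreira, O.P.; Oliveira, P.R. Proximal point algorithm on Riemannian manifolds. *Optimization* **2002**, *51*, 257–270.
4. Bačák, M. *Convex Analysis and Optimization in Hadamard Spaces*; De Gruyter: Berlin, 2014.
5. Oyewole, O.K.; Reich, S. An inertial subgradient extragradient method for approximating solutions to equilibrium problems in Hadamard manifolds. *Axioms* **2023**, *12*, 256.
6. Lions, P.-L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
7. Fernández-León, A.; Nicolae, A. Averaged alternating reflections in geodesic spaces. arXiv:1211.4958.
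8. Bergmann, R.; Persch, J.; Steidl, G. A parallel Douglas–Rachford algorithm for minimizing ROF-like functionals on images with values in symmetric Hadamard manifolds. arXiv:1512.02814.
9. Arnold, M.; Celledoni, E.; Çokaj, E.; Owren, B.; Tumiotto, D. B-stability of numerical integrators on Riemannian manifolds. arXiv:2308.08261.
10. Bergmann, R.; Jasa, H.; John, P.; Pfeffer, M. The intrinsic Riemannian proximal gradient method for convex optimization. arXiv:2507.16055.
11. Després, L.M.; Pischke, N. A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds. arXiv:2607.19164.
12. Manselli, P.; Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **1991**, *38*, 211–227.
13. Daniilidis, A.; Deville, R.; Durand-Cartagena, E.; Rifford, L. Self-contracted curves in Riemannian manifolds. *J. Math. Anal. Appl.* **2018**, *457*, 1333–1352.
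14. Daniilidis, A.; Deville, R.; Durand-Cartagena, E. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.* **2019**, *182*, 81–109.
15. Young, L.C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **1936**, *67*, 251–282.
16. Azagra, D.; Mudarra, C. Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. arXiv:1507.03931.
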